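\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Bc}{\overline{B}}
\DeclareMathOperator{\las}{las}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Square-root convergence of the covering hierarchy]{Square-root convergence of the semidefinite programming hierarchy for covering problems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The semidefinite programming hierarchy of Riener, Rolfes, and Vallentin is known to reach the covering number $\Ncal$ of a compact metric space after $\alpha$ steps. Here $\alpha$ is the packing number at a radius $\varepsilon$ for which some optimal covering is a packing.

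We show that $24\sqrt{\Ncal\beta}$ steps suffice, where $\beta$ is the clique covering number of the packing graph, and that this is optimal up to the constant. On a closed Riemannian manifold of dimension $n$ we obtain $O(\Ncal^{1/2-1/n}\sqrt{\alpha})$ steps, and so $O(\sqrt\alpha)$ steps on a surface. A variant of the hierarchy needs no $\varepsilon$ and converges on such manifolds in $O(\Ncal^{1-1/n})$ steps.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Consider a compact metric space $(X,d)$, with open balls $B(x,r)$ and closed balls $\Bc(x,r)$, and fix $r>0$. A finite set $R\subseteq X$ is a \emph{covering} if the balls $\Bc(x,r)$, $x\in R$, cover $X$. It is an \emph{$\varepsilon$-packing} if the balls $B(x,\varepsilon)$, $x\in R$, are pairwise disjoint. We write $\Ncal=\Ncal(X,r)$ for the least size of a covering and $\alpha=\alpha(X,\varepsilon)$ for the largest size of an $\varepsilon$-packing.

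\medskip

De Laat and Vallentin \cite{LV} carried Lasserre's hierarchy for $0/1$ programs \cite{Las} over to geometric packing. Riener, Rolfes, and Vallentin \cite{RRV}, see also \cite{Rol}, did the same for covering. Related bounds for covering codes are due to Gijswijt and Polak \cite{GP}. The covering hierarchy $\las^\gamma_t$ depends on a number $\varepsilon>0$ which has to be \emph{admissible}: some covering of size $\Ncal$ must be an $\varepsilon$-packing. The main result of \cite{RRV}, Theorem 4.2 there, is
\begin{equation}
\label{eq:RRV}
\las^\gamma_1\le\las^\gamma_2\le\dots\le\las^\gamma_{\alpha}=\Ncal.
\end{equation}
It is hard to prove that a given $\varepsilon$ is admissible, and a cautious choice is expensive, since $\alpha$ grows like $\varepsilon^{-n}$ in dimension $n$.

\medskip

Here we lower the number of steps in \eqref{eq:RRV}, and we remove the need for $\varepsilon$. Let $\beta$ be the least number of Borel sets which cover $X$ and each of which contains at most one point of any $\varepsilon$-packing. The open balls of radius $\varepsilon$ around a maximal $\varepsilon/2$-packing are such sets. Hence, for admissible $\varepsilon$,
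\begin{equation}
\label{eq:beta}
\Ncal\le\alpha\le\beta\le\alpha(X,\varepsilon/2),
\end{equation}
and $\beta=O(\alpha)$ in doubling spaces. We prove the following.

\begin{enumerate}
\item[(A)] In every compact metric space, $\las^\gamma_t=\Ncal$ for $t\ge24\sqrt{\Ncal\beta}$.
\item[(B)] On a closed connected Riemannian manifold of dimension $n$, with $\Ncal\ge2$, we have $\las^\gamma_t=\Ncal$ for $t\ge C\Ncal^{1/2-1/n}\sqrt\alpha$, where $C$ depends neither on $r$ nor on $\varepsilon$. For $n\ge2$ this replaces $\alpha$ in \eqref{eq:RRV} by at most $C\alpha^{1-1/n}$, whichever admissible $\varepsilon$ is used.
\item[(C)] Suppose that every closed ball of radius $2r$ can be covered by $\kappa$ closed balls of radius $r$. Then a variant of the hierarchy which involves no $\varepsilon$ reaches $\Ncal$ for $t\ge24\sqrt\kappa\,\Ncal+2\kappa$, and in $O(\Ncal^{1-1/n})$ steps on manifolds.
\item[(D)] The bound in (A) is optimal in both parameters up to the constant. On the sphere $S^n$, with $n\ge2$ and $r<\pi/2$ fixed, the first exact step has order $\sqrt\alpha$ as $\varepsilon\to0$.
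\end{enumerate}

For a general space, (A) improves \eqref{eq:RRV} only when $\Ncal\beta$ is small compared with $\alpha^2$. We have not optimized the constants.

\medskip

The closest earlier results that we know concern particular symmetric programs in $N$ binary variables. For one set cover instance with optimum $2$, Kurpisz \cite{Kur} showed that $\Omega(\sqrt N)$ steps are needed, and Kurpisz, Potechin, and Wirth \cite{KPW} showed that $O(\sqrt N\log N)$ steps suffice. The latter paper also certifies $(\sum x_i-k)(\sum x_i-k+1)\ge0$ in degree $O(\sqrt{kN}\log N)$. Kurpisz, Slot, and Zaytsev \cite{KSZ} apply this to unweighted minimum knapsack. Our bounds need no symmetry and contain no logarithm.

Our proof borrows two ideas. Quantum query algorithms give sums of squares of low degree \cite{KLW,LPWY}, and we use the polynomials behind an algorithm which finds all marked items in a list. Consistent local distributions can be glued along a tree decomposition \cite{WJ}, and we do so along layers like those of Baker \cite{Bak}. In our setting the local distributions may violate the covering constraints. The main point is that the objective function pays for repairing all violations.

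\medskip

Section~\ref{sec:hierarchy} recalls the hierarchy and collects certificates of nonnegativity. Section~\ref{sec:partition} constructs the univariate polynomials. In Section~\ref{sec:convergence} we prove our main result, Theorem~\ref{thm:main}, and derive (A), (B), and (C). Section~\ref{sec:lower} proves (D).

\section{The covering hierarchy and its positive functionals}
\label{sec:hierarchy}

\subsection{Polynomials on configurations}

The subsets of $X$ with at most $t$ points form a compact metric space $\mathcal P_t(X)$ under the Hausdorff distance, with $\emptyset$ as an isolated point. For a family $I$ of finite subsets of $X$ put $I_t=I\cap\mathcal P_t(X)$, and let $I_{=1}$ be its set of singletons. We call $I$ \emph{admissible} if it is closed under taking subsets, every $I_t$ is a Borel set, and $I$ contains a covering of size $\Ncal$. The main example is the family $I^\varepsilon$ of $\varepsilon$-packings for admissible $\varepsilon$; there every $I_t$ is compact.

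Fix an admissible family $I$. For a bounded Borel function $f\colon I_t\to\R$, extended by zero to $I$, define
\[
\hat f(R)=\sum_{J\subseteq R}f(J)\qquad(R\in I).
\]
These functions form the space $\Acal_t$ of \emph{polynomials of degree at most $t$}. By M\"obius inversion, $\hat f$ determines its \emph{coefficient function} $f$. We have
\[
\hat f\,\hat g=\widehat{f\star g},\qquad (f\star g)(S)=\sum_{J\cup J'=S}f(J)g(J').
\]
The function $f\star g$ is Borel, since the points of a set of fixed size can locally be labelled continuously. So $\Acal_s\Acal_t\subseteq\Acal_{s+t}$. This calculus is standard for point processes \cite{KK}. For a Borel set $Y\subseteq X$ the function $\nu_Y(R)=|R\cap Y|$ lies in $\Acal_1$. We abbreviate $\nu^z=\nu_{\Bc(z,r)}$.

\subsection{The hierarchy}

A finite Borel measure $\lambda\ge0$ on $I_{2t}$ gives the functional $L(\hat f)=\int f\,d\lambda$ on $\Acal_{2t}$, and $L(\nu_X)=\lambda(I_{=1})$.

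\begin{definition}
\label{def:hierarchy}
For $t\ge1$, let $\las_t(I)$ be the infimum of $L(\nu_X)$ over all such measures which satisfy
\[
L(1)=1,\qquad L(F^2)\ge0,\qquad L\big((\nu^z-1)G^2\big)\ge0
\]
for all $F\in\Acal_t$, $G\in\Acal_{t-1}$, and $z\in X$.
\end{definition}

Restricting $\lambda$ shows that $\las_t(I)$ is nondecreasing in $t$. Evaluation at an optimal covering in $I$ is feasible, so $\las_t(I)\le\Ncal$.

For packings this is the hierarchy of \cite{RRV}, that is, $\las_t(I^\varepsilon)=\las^\gamma_t$. Indeed, the positivity constraints in \cite{RRV} are $\int A_tK\,d\lambda\ge0$ and $\int B^z_{t-1}K\,d\lambda\ge0$ for continuous positive definite kernels $K$ on $I_t$ and $I_{t-1}$, respectively, where
\[
A_tK(S)=\sum_{J\cup J'=S}K(J,J'),\qquad
B^z_{t-1}K(S)=\sum_{\substack{x\in\Bc(z,r)\\ J\cup J'\cup\{x\}=S}}K(J,J')-A_{t-1}K(S).
\]
(The second function is bounded and Borel, though not always continuous.) For $K=f\otimes f$ these are the coefficient functions of $\hat f^2$ and $(\nu^z-1)\hat f^2$. This gives our constraints for continuous $f$. They persist under bounded pointwise limits, so they hold for all bounded Borel $f$ \cite[Section 11]{Kec}. Conversely, sample $K$ at one point from each part of a fine finite Borel partition. This approximates $K$ uniformly by finite sums of kernels $f\otimes f$ with step functions $f$.

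\subsection{Certificates of nonnegativity}

Call a linear functional $L$ on $\Acal_{2s}$ \emph{$s$-positive} if $L(F^2)\ge0$ for all $F\in\Acal_s$, and if $L(\hat f_n)\to L(\hat f)$ whenever $f_n\to f$ pointwise and boundedly. Define the convex cone
\[
\Kcal_s=\{H\in\Acal_{2s}: L(H)\ge0\text{ for every $s$-positive }L\}.
\]
Multiplication by a fixed polynomial preserves bounded pointwise convergence of coefficient functions. So if $L$ is feasible for $\las_t(I)$, then $L$ is $t$-positive and $H\mapsto L((\nu^z-1)H)$ is $(t-1)$-positive. Thus
\begin{equation}
\label{eq:feasible}
L(H)\ge0\quad(H\in\Kcal_t),\qquad L\big((\nu^z-1)H\big)\ge0\quad(H\in\Kcal_{t-1}).
\end{equation}

For an integer $\kappa\ge1$, a \emph{$\kappa$-cell} is a Borel set $C\subseteq X$ with $|R\cap C|\le\kappa$ for all $R\in I$. Borel subsets of $\kappa$-cells are $\kappa$-cells.

\begin{lemma}
\label{lem:cone}
\leavevmode
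\begin{enumerate}
\item[(i)] $\Kcal_s\Kcal_{s'}\subseteq\Kcal_{s+s'}$. In particular $\Kcal_s\subseteq\Kcal_{s+1}$.
\item[(ii)] If $h\ge0$ is a bounded Borel function on $I_s$, then $\hat h\in\Kcal_s$.
\item[(iii)] If $Y$ is a union of at most $m/\kappa$ many $\kappa$-cells, then $m-\nu_Y\in\Kcal_\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $H\in\Kcal_s$, $H'\in\Kcal_{s'}$, and let $L$ be $(s+s')$-positive. For $F\in\Acal_{s'}$ the functional $G\mapsto L(F^2G)$ is $s$-positive, so $L(HF^2)\ge0$. Hence $G\mapsto L(HG)$ is $s'$-positive, and $L(HH')\ge0$.

(ii) Partition $I_s$ into finitely many Borel sets $U$ of diameter at most $1/n$, and put
\[
h_n=\sum_U(\sqrt h\,\mathbf 1_U)\star(\sqrt h\,\mathbf 1_U).
\]
Then $\hat h_n$ is a sum of squares of elements of $\Acal_s$, and $|h_n|\le3^{2s}\|h\|_\infty$. For fixed $S$ and large $n$, distinct subsets of $S$ never lie in the same part, and so $h_n(S)=h(S)$. Therefore $L(\hat h)=\lim L(\hat h_n)\ge0$ for every $s$-positive $L$.

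(iii) We may take the cells $C$ disjoint. Then $m-\nu_Y$ is a nonnegative constant plus $\sum_C(\kappa-\nu_C)$. Let $P$ be the polynomial of degree at most $\kappa$ with $P(u)=\sqrt{\kappa-u}$ for $u=0,\dots,\kappa$. Then $\kappa-\nu_C=P(\nu_C)^2$ on $I$.
\end{proof}

The next lemma turns univariate inequalities into certificates. For symmetric polynomials on the Boolean cube this device is used in \cite{LPWY,KPW}.

\begin{lemma}
\label{lem:univariate}
Let $Y$ be a union of at most $m/\kappa$ many $\kappa$-cells, and let $0\le j<m$ be an integer. Let $h\ge0$ be a bounded Borel function supported on the $j$-element subsets of $Y$. If $P\in\R[u]$ is nonnegative on $[j,m]$, then
\[
\hat h\,P(\nu_Y)\in\Kcal_s\quad\text{for}\quad s=\kappa+\big\lfloor(2j+\deg P)/2\big\rfloor .
\]
This applies in particular to $\hat h=\binom{\nu_Y}{j}$.
\end{lemma}

\begin{proof}
By the Markov--Luk\'acs theorem \cite[Theorem 1.21.1]{Sze},
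\[
P=(u-j)\Sigma_1+(m-u)\Sigma_2,
\]
where $\Sigma_1,\Sigma_2$ are sums of squares of polynomials of degree at most $\lfloor\deg P/2\rfloor$. (For even degree, multiply the usual form $P=P_1^2+(u-j)(m-u)P_2^2$ by $1=((u-j)+(m-u))/(m-j)$.) The polynomial $(\nu_Y-j)\hat h$ has the nonnegative coefficient $\sum_{x\in S}h(S\setminus\{x\})$ at each $(j+1)$-element set $S\subseteq Y$ in $I$, and no other coefficients. So it lies in $\Kcal_{j+1}$. Also $(m-\nu_Y)\hat h\in\Kcal_{j+\kappa}$. Now apply Lemma~\ref{lem:cone}(i).
\end{proof}

\section{A polynomial partition of unity}
\label{sec:partition}

Suppose that at most $k$ out of $m$ items are marked. A quantum algorithm finds all of them, with certainty, in $O(\sqrt{km})$ queries. It runs the exact version of Grover's search \cite{BHMT} for $k,k-1,\dots,1$ remaining items; see de Graaf and de Wolf \cite{GW} and the account in \cite{AGN}. The polynomial $\varphi_j$ below is modelled on the probability that this algorithm finds $j$ items. The proof uses no quantum computation.

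\begin{lemma}
\label{lem:partition}
Let $m>0$, let $k\ge1$ be an integer, and put $D=\pi\sqrt{km}+k$ and $D'=\sqrt{2m}$.
\begin{enumerate}
\item[(i)] There are polynomials $\varphi_0,\dots,\varphi_k$ of degree at most $D$ with
\[
\sum_{j=0}^k\varphi_j=1,\qquad \varphi_j(i)=\delta_{ij}\quad(i=0,\dots,k),\qquad \varphi_j\ge0\text{ on }[j,m].
\]
\item[(ii)] There is a polynomial $\psi$ of degree at most $D'$ such that $\psi(0)=1$, and $0\le\psi(v)\le1$ and $v\psi(v)\le1/2$ for $v\in[0,m]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T_q$ be the Chebyshev polynomial of degree $q$, and put $S_q(y)=(1-T_q(1-2y))/2$. Then $S_q(\sin^2\theta)=\sin^2(q\theta)$.

(i) For $a=1,\dots,k$ set
\[
q_a=\Big\lceil\frac\pi2\sqrt{\frac ma}\,\Big\rceil,\qquad P_a(v)=S_{q_a}\Big(\frac va\sin^2\frac{\pi}{2q_a}\Big).
\]
For $v\in[0,m]$ the argument of $S_{q_a}$ lies in $[0,1]$, so $0\le P_a(v)\le1$. Moreover $P_a(0)=0$ and $P_a(a)=1$. Write $P_{a,1}=P_a$ and $P_{a,0}=1-P_a$, and define
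\[
\varphi_j(u)=\sum_{\substack{e\in\{0,1\}^k\\ e_1+\dots+e_k=j}}\ \prod_{a=1}^kP_{a,e_a}(u-e_{a+1}-\dots-e_k).
\]
The degree is at most $\sum_aq_a\le D$. Summing over $e_1$, then over $e_2$, and so on, gives $\sum_j\varphi_j=1$. For $u\in[j,m]$ all arguments lie in $[0,m]$, so $\varphi_j(u)\ge0$.

Now let $u\in\{0,\dots,k\}$, consider a nonzero product, and put $v_a=u-e_{a+1}-\dots-e_k$. We claim that $0\le v_a\le a$ for $a=k,\dots,0$. This is true for $a=k$. It passes from $a$ to $a-1$, because $v_a=a$ forces $e_a=1$ and $v_a=0$ forces $e_a=0$. Hence $v_0=0$, which means $j=u$. Together with $\sum_j\varphi_j=1$ this gives $\varphi_j(u)=\delta_{uj}$.

(ii) Take $q=\lceil\sqrt{2m}\,\rceil$ and $\psi(v)=mS_q(v/m)/(q^2v)$, which has degree $q-1$. Then $\psi(m\sin^2\theta)=\big(\sin(q\theta)/(q\sin\theta)\big)^2$, and $v\psi(v)\le m/q^2$ on $[0,m]$.
\end{proof}

\section{Convergence of the covering hierarchy}
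\label{sec:convergence}

We cut $X$ into layers. The number of steps will depend on the size of a layer and not on the number of layers.

\begin{definition}
Let $b,\kappa\ge1$ be integers and let $m\ge4b$. A \emph{$(b,m,\kappa)$-layering} is a partition of $X$ into Borel sets $X_1,\dots,X_\ell$ with the following properties, where $X_0=X_{\ell+1}=\emptyset$ and $1\le i\le\ell$.
\begin{enumerate}
\item[(a)] Every ball $\Bc(z,r)$ is contained in some $X_i\cup X_{i+1}$.
\item[(b)] For every $i$ there is a set $C_i\subseteq X$ of at most $b$ points whose closed balls of radius $r$ cover $X_{i-1}\cup X_i\cup X_{i+1}$.
\item[(c)] Every $X_i$ is a union of at most $m/\kappa$ many $\kappa$-cells.
\end{enumerate}
\end{definition}

\begin{theorem}
\label{thm:main}
Let $I$ be an admissible family for which $X$ has a $(b,m,\kappa)$-layering. Then
\[
\las_t(I)=\Ncal(X,r)\qquad\text{for all}\quad t\ge12\sqrt{bm}+2(\kappa-1).
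\]
\end{theorem}

Fix such a $t$ and a feasible functional $L$. We must show that $L(\nu_X)\ge\Ncal$. After some preparation, this will follow from three lemmas.

\medskip

There is a finite set $Z\subseteq X$ which cannot be covered by fewer than $\Ncal$ closed balls of radius $r$. For $\Ncal=1$ any point will do. Otherwise take a finite subcover of the cover of the compact space $X^{\Ncal-1}$ by the open sets $(X\setminus\Bc(z,r))^{\Ncal-1}$, $z\in X$. Using (a), write $Z=Z_1\cup\dots\cup Z_\ell$, where $\Bc(z,r)\subseteq X_i\cup X_{i+1}$ for $z\in Z_i$.

Apply Lemma~\ref{lem:partition} with $k=4b-2$, so that $k+1<m$. Put
\[
\rho(v)=1-\psi(v)+v\psi(v).
\]
Then $\rho(0)=0$, and $0\le\rho\le3/2$ on $[0,m]$. Let
\[
\Delta=D+D'+k+2,\qquad s=\kappa+\lfloor\Delta/2\rfloor .
\]
Lemma~\ref{lem:univariate}, applied to a layer, gives an element of $\Kcal_s$ whenever $2j+\deg P\le\Delta$. From $m\ge4b$ we get $\sqrt{km}\le2\sqrt{bm}-1$ and $8b\le4\sqrt{bm}$. Therefore
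\begin{equation}
\label{eq:budget}
2s+1\le2\kappa-1+\pi\sqrt{km}+8b+\sqrt{2m}\le2(\kappa-1)+(2\pi+4+\sqrt2)\sqrt{bm}\le t .
\end{equation}

For $1\le i\le\ell+1$ write $\nu_i=\nu_{X_i}$. For $0\le j\le k$ and $M\subseteq Z$, consider the Borel set
\[
U_{i,(j,M)}=\Big\{J\in I: J\subseteq X_i,\ |J|=j,\ Z\cap\bigcup_{x\in J}\Bc(x,r)=M\Big\}.
\]
If it is nonempty, we call $\sigma=(j,M)$ a \emph{state} of layer $i$, of \emph{size} $j$. Each layer has finitely many states, and layer $\ell+1$ has only the state $(0,\emptyset)$.

Since $\varphi_j$ vanishes at $0,\dots,j-1$, we can write $\varphi_j(u)=\binom uj\tilde\varphi_j(u)$. Here $\tilde\varphi_j$ has degree at most $D-j$ and is nonnegative on $[j,m]$. The \emph{weight} of the state $\sigma$ is the polynomial
\[
W_{i,\sigma}=\widehat{\mathbf 1_{U_{i,\sigma}}}\;\tilde\varphi_j(\nu_i).
\]
The weights satisfy
\begin{equation}
\label{eq:sum}
\sum_{\sigma\text{ of size }j}W_{i,\sigma}=\varphi_j(\nu_i),\qquad\sum_\sigma W_{i,\sigma}=1 .
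\end{equation}
As $2j+(D-j)+(D'+1)\le\Delta$, we also have
\begin{equation}
\label{eq:weight}
W_{i,\sigma}\,P(\nu_i-j)\in\Kcal_s\quad\text{if $P\ge0$ on $[0,m]$ and $\deg P\le D'+1$.}
\end{equation}
Define the \emph{defect} of layer $i$ by
\[
\xi_i=\sum_{j<b}L\big(\varphi_j(\nu_i)\,\rho(\nu_i-j)\big).
\]
Then $\xi_i\ge0$ by \eqref{eq:sum} and \eqref{eq:weight}, and $\xi_{\ell+1}=0$. A pair of states $(j,M)$, $(j',M')$ of the layers $i$, $i+1$ is \emph{bad} if $j,j'<b$ and $Z_i\not\subseteq M\cup M'$.

\medskip

First, the localizing constraints bound the weight of the bad pairs by the defects.

\begin{lemma}
\label{lem:bad}
For $1\le i\le\ell$ we have
$\displaystyle\sum_{(\sigma,\sigma')\ \mathrm{bad}}L(W_{i,\sigma}W_{i+1,\sigma'})\le\xi_i+\xi_{i+1}$.
\end{lemma}

\begin{proof}
Let $\sigma=(j,M)$, $\sigma'=(j',M')$ be a bad pair, and choose $z\in Z_i\setminus(M\cup M')$. Abbreviate
\[
W=W_{i,\sigma},\qquad v=\nu_i-j,\qquad\Psi=\psi(v),\qquad a=\nu_{X_i\cap\Bc(z,r)},
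\]
and define $W',v',\Psi',a'$ in the same way for $\sigma'$ and layer $i+1$. Then $\nu^z=a+a'$. Expanding both sides shows that
\begin{equation}
\label{eq:identity}
\begin{split}
\rho(v)+\rho(v')-1={}&(\nu^z-1)\Psi\Psi'+(v-a)\Psi\Psi'+(v'-a')\Psi\Psi'\\
&+v\Psi(1-\Psi')+v'\Psi'(1-\Psi)+(1-\Psi)(1-\Psi').
\end{split}
\end{equation}

By \eqref{eq:weight}, the polynomials $W\Psi$, $Wv\Psi$, and $W(1-\Psi)$ lie in $\Kcal_s$. We claim that $W(v-a)\Psi$ does too. Since $z\notin M$, no set $J\in U_{i,\sigma}$ meets $\Bc(z,r)$. Hence
\[
\big((v-a)\widehat{\mathbf 1_{U_{i,\sigma}}}\big)(R)=\sum_{J\in U_{i,\sigma},\,J\subseteq R}\big|(R\cap X_i)\setminus(J\cup\Bc(z,r))\big|=\hat h(R),
\]
where $h(S)$ counts the points $x\in(S\cap X_i)\setminus\Bc(z,r)$ with $S\setminus\{x\}\in U_{i,\sigma}$. This function is nonnegative and supported on $(j+1)$-element subsets of $X_i$. The claim follows from Lemma~\ref{lem:univariate}, with $j+1$ in place of $j$ and with $P(u)=\tilde\varphi_j(u)\psi(u-j)$, because $2(j+1)+(D-j)+D'\le\Delta$. The same statements hold for the primed polynomials.

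Multiply \eqref{eq:identity} by $WW'$. The first term on the right becomes $\nu^z-1$ times an element of $\Kcal_{2s}$, and the other five become elements of $\Kcal_{2s}$. By \eqref{eq:feasible} and \eqref{eq:budget},
\[
L(WW')\le L\big(W\rho(v)\,W'\big)+L\big(W\,W'\rho(v')\big).
\]
By \eqref{eq:weight}, both terms on the right are nonnegative for every pair of states, bad or not. Sum the first over all pairs with $j<b$ and the second over all pairs with $j'<b$. By \eqref{eq:sum}, these sums are $\xi_i$ and $\xi_{i+1}$.
\end{proof}

Next, we round $L$ to a random set of centers which covers $Z$.

\begin{lemma}
\label{lem:round}
We have
$\displaystyle\Ncal\le\sum_{i=1}^\ell\Big(\sum_{j=0}^k\min\{j,b\}\,L(\varphi_j(\nu_i))+2b\,\xi_i\Big)$.
\end{lemma}

\begin{proof}
By \eqref{eq:sum} and \eqref{eq:weight}, the numbers $L(W_{i,\sigma}W_{i+1,\sigma'})$ form a probability distribution on pairs of states, with marginals $L(W_{i,\sigma})$ and $L(W_{i+1,\sigma'})$. So there is a Markov chain of states $\sigma_i=(j_i,M_i)$, $1\le i\le\ell+1$, in which consecutive states have these joint distributions. In particular, $j_i=j$ with probability $L(\varphi_j(\nu_i))$.

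For $i=1,\dots,\ell$ choose centers as follows. If $j_i<b$, take a set $J_i\in U_{i,\sigma_i}$. If $j_i\ge b$, take $C_i$. If the pair $(\sigma_i,\sigma_{i+1})$ is bad, take $C_i$ in addition.

These centers cover every $Z_i$. Indeed, $Z_i\subseteq X_i\cup X_{i+1}$. So $Z_i$ is covered by $C_i$ if $j_i\ge b$ or if the pair is bad, by $C_{i+1}$ if $j_{i+1}\ge b$, and by $J_i\cup J_{i+1}$ in the remaining case, where $J_{\ell+1}=\emptyset$. By the choice of $Z$ there are always at least $\Ncal$ centers, whether or not they form a member of $I$. By Lemma~\ref{lem:bad}, their expected number is at most
\[
\sum_{i=1}^\ell\big(\E\min\{j_i,b\}+b(\xi_i+\xi_{i+1})\big).\qedhere
\]
\end{proof}

Last, the objective function pays for the rounding in each layer.

\begin{lemma}
\label{lem:pay}
For $1\le i\le\ell$ we have
$\displaystyle\sum_{j=0}^k\min\{j,b\}\,L(\varphi_j(\nu_i))+2b\,\xi_i\le L(\nu_i)$.
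\end{lemma}

\begin{proof}
Since $\sum_j\varphi_j=1$, the right side minus the left side is $\sum_jL(Q_j(\nu_i))$, where
\[
Q_j(u)=\begin{cases}\varphi_j(u)\big(u-j-2b\,\rho(u-j)\big)&\text{if }j<b,\\ \varphi_j(u)(u-b)&\text{if }j\ge b.\end{cases}
\]
It suffices to show that $Q_j(\nu_i)\in\Kcal_s$. For $j\ge b$ this follows from \eqref{eq:sum} and from \eqref{eq:weight} with $P(v)=v+j-b$.

Let $j<b$. Then $Q_j$ vanishes at all of $0,1,\dots,k$: at $j$ because $\rho(0)=0$, and at the other points because $\varphi_j$ does. Thus $Q_j(u)=\binom u{k+1}P(u)$ with $\deg P\le D+D'-k$. For $u\in[k+1,m]$ we have
\[
u-j\ge k+2-b=3b\ge2b\,\rho(u-j),
\]
so $P\ge0$ on $[k+1,m]$. As $2(k+1)+\deg P\le\Delta$, Lemma~\ref{lem:univariate} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:round} and~\ref{lem:pay} give $\Ncal\le\sum_iL(\nu_i)=L(\nu_X)$ for every feasible $L$. We noted after Definition~\ref{def:hierarchy} that $\las_t(I)\le\Ncal$.
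\end{proof}

A single layer already gives (A).

\begin{corollary}
\label{cor:general}
For every admissible $\varepsilon$ we have $\las^\gamma_t=\Ncal$ when $t\ge24\sqrt{\Ncal\beta}$. If $\beta\ge4\Ncal$, then $24$ can be replaced by $12$.
\end{corollary}

\begin{proof}
Take $I=I^\varepsilon$, $\ell=\kappa=1$, $b=\Ncal$, and $m=\max\{\beta,4\Ncal\}$. By \eqref{eq:beta}, $m\le4\beta$.
\end{proof}

The proof never used that $\lambda$ is nonnegative, and with one layer it used the balls around the points of $Z$ only as a set system. So it also shows that the usual Lasserre hierarchy attains the optimum $\tau\ge1$ of any unweighted set cover problem with $N$ sets for $t\ge24\sqrt{\tau N}$. This includes the domination number of a graph, and it removes the logarithm from the set cover bound in \cite{KPW}.

\medskip

To remove $\varepsilon$, we replace separation by a property which every optimal covering has. Bounding the size of a solution before lifting is a familiar device; see for instance \cite{CFG}. The bound used here is local.

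\begin{corollary}
\label{cor:free}
Suppose that every ball $\Bc(y,2r)$ can be covered by $\kappa$ closed balls of radius $r$. Let $I^{[\kappa]}$ consist of the finite sets having at most $\kappa$ points in each ball $\Bc(y,r)$. Then $I^{[\kappa]}$ is admissible, and $\las_t(I^{[\kappa]})=\Ncal$ for $t\ge24\sqrt\kappa\,\Ncal+2\kappa$.
\end{corollary}

\begin{proof}
The family is closed under taking subsets. As $X$ is compact, the family is relatively open among the sets of any fixed size, and so it is Borel. If a covering has more than $\kappa$ centers in $\Bc(y,r)$, their balls lie in $\Bc(y,2r)$ and can be replaced by $\kappa$ balls. Hence every optimal covering lies in $I^{[\kappa]}$. The closed balls of radius $r$ are $\kappa$-cells, so we may take $\ell=1$, $b=\Ncal$, and $m=4\kappa\Ncal$.
\end{proof}

A valid $\kappa$ is easy to find. On $S^n$, for example, comparing the volumes of caps of radius $5r/2$ and $r/2$ shows that $\kappa=5^n$ works for all $r$.

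\medskip

On manifolds, using many layers improves both corollaries.

\begin{corollary}
\label{cor:manifold}
Let $X$ be a closed connected Riemannian manifold of dimension $n\ge1$. There are constants $C$ and $\kappa$, depending only on $X$, such that for every $r$ with $\Ncal\ge2$ and every admissible $\varepsilon$,
\begin{align*}
\las^\gamma_t&=\Ncal\quad\text{for }t\ge C\,\Ncal^{1/2-1/n}\sqrt\alpha,\\
\las_t(I^{[\kappa]})&=\Ncal\quad\text{for }t\ge C\,\Ncal^{1-1/n}.
\end{align*}
\end{corollary}

\begin{proof}
All implied constants depend only on $X$. We have $r<\diam X$. Since $X$ is connected, two of the closed balls of any optimal covering meet, and so $\varepsilon\le r$. A ball of radius $\eta\le3\diam X$ has volume of order $\eta^n$. Hence $\Ncal$ has order $r^{-n}$, $\alpha$ has order $\varepsilon^{-n}$, and one $\kappa$ satisfies the hypothesis of Corollary~\ref{cor:free} for all $r$.

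Fix $e\in X$ and let
\[
X_i=\{x\in X:2r(i-1)\le d(e,x)<2ri\}.
\]
Property (a) follows from the triangle inequality. A shell $\{x:a\le d(e,x)\le a+w\}$ has volume $O(w)$. Indeed, it lies in the image under $\exp_e$ of a Euclidean shell of width at most $w$ inside the ball of radius $\diam X$, where $\exp_e$ is Lipschitz.

For $\eta\le r$, take a maximal subset of $X_{i-1}\cup X_i\cup X_{i+1}$ with mutual distances at least $\eta$. Its open balls of radius $\eta$ cover the three layers. Its open balls of radius $\eta/2$ are disjoint and lie in a shell of width $7r$, so it has $O(r\eta^{-n})$ points.

With $\eta=r$ we get $b=O(r^{1-n})$. For $I^\varepsilon$, open balls of radius $\varepsilon$ are $1$-cells, and $\eta=\varepsilon$ gives a $(b,m,1)$-layering with $m=O(r\varepsilon^{-n})$. Then $\sqrt{bm}=O(r^{1-n/2}\varepsilon^{-n/2})$. For $I^{[\kappa]}$, the choice $\eta=r$ gives a $(b,m,\kappa)$-layering with $m=O(r^{1-n})$. In both cases Theorem~\ref{thm:main} gives the claim.
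\end{proof}

\section{Lower bounds for the number of steps}
\label{sec:lower}

In this section $I=I^\varepsilon$. For a random subset $R$ of a finite $\varepsilon$-packing, the functional $L(F)=\E F(R)$ comes from a nonnegative measure and is nonnegative on squares. Therefore $\las^\gamma_t\le\E|R|$ as soon as
\begin{equation}
\label{eq:random}
\E\big[(\nu^z(R)-1)\,G(R)^2\big]\ge0\qquad(z\in X,\ G\in\Acal_{t-1}).
\end{equation}
The set $R$ need not be a covering, because rare large sets can compensate for frequent small ones.

To construct such sets we use the polynomial method as in \cite{NS,BCWZ}, which Kurpisz \cite{Kur} applied to knapsack and set cover. We need two classical facts \cite[Section 5.1]{BE} about a polynomial $P$ of degree at most $D$ with $|P|\le1$ on $[-1,1]$. Markov's inequality says that $|P'|\le D^2$ on $[-1,1]$. Chebyshev's inequality gives $|P(x)|\le(|x|+\sqrt{x^2-1})^D$ for $|x|\ge1$. From now on $D=2t-2$.

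\begin{lemma}
\label{lem:dual}
Let $V$ be a finite set, let $A\subseteq\{1,\dots,|V|\}$, and let $g_j>0$ for $j\in A$. Suppose that
\[
\Lambda=\sup\{P(0):P\in\R[u],\ \deg P\le D,\ |P(j)|\le g_j\ (j\in A)\}
\]
is finite. Then the supremum is attained, and there are $c_j\ge0$ with $\sum_{j\in A}c_jg_j\le\Lambda$ such that
\[
F(\emptyset)\le\sum_{j\in A}c_j\bar F(j)
\]
for every nonnegative function $F$ of degree at most $D$ on the subsets of $V$. Here $\bar F(j)$ is the average of $F$ over the $j$-element subsets.
\end{lemma}

\begin{proof}
The supremum is the value of a feasible and bounded linear program. By duality there are $\mu_j$ with $\sum|\mu_j|g_j=\Lambda$ and $P(0)=\sum\mu_jP(j)$ whenever $\deg P\le D$. The average of $S\mapsto\mathbf 1_{J\subseteq S}$ is $\binom j{|J|}/\binom{|V|}{|J|}$, so $\bar F$ is a polynomial of degree at most $D$. Take $c_j=|\mu_j|$.
\end{proof}

On a homogeneous space the first step equals the volume bound \cite[Theorem 5.1]{RRV}. For small $\varepsilon$, many further steps stay close to it. This may explain the numerical sensitivity to $\varepsilon$ reported in \cite{RRV}.

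\begin{theorem}
\label{thm:volume}
Let $\omega$ be a Borel probability measure on $X$ such that $\omega_\eta=\omega(\Bc(x,\eta))$ is positive and independent of $x$ for every $\eta>0$. Let $\varepsilon$ be admissible, let $\varepsilon\le\eta<r/5$, and suppose that $\theta=8t^2\omega_{2\varepsilon}/\omega_\eta<1$. Then
\[
\frac1{\omega_r}\le\las^\gamma_t\le\frac1{(1-\theta)\,\omega_{r-5\eta}}.
\]
\end{theorem}

\begin{proof}
Integrating $L(\nu^z)\ge1$ over $z$ gives the lower bound.

For the upper bound, take a maximal set of points $y_i$ with mutual distances at least $4\eta$, and a Borel partition of $X$ into sets $\Omega_i\subseteq B(y_i,4\eta)$. Let $V_i$ be a maximal subset of $\Bc(y_i,\eta)$ with mutual distances at least $2\varepsilon$. Then $m_i=|V_i|\ge\omega_\eta/\omega_{2\varepsilon}$. The sets $V_i$ are disjoint, and their union is an $\varepsilon$-packing. Put $w_i=\min\{1,\omega(\Omega_i)/\omega_{r-5\eta}\}$. If $\Omega_i$ meets $\Bc(z,r-5\eta)$, then $V_i\subseteq\Bc(z,r)$. Hence
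\begin{equation}
\label{eq:fractional}
\sum_{i:\,V_i\subseteq\Bc(z,r)}w_i\ge1\qquad(z\in X).
\end{equation}

We construct random sets $R_i\subseteq V_i$ such that
\begin{equation}
\label{eq:cluster}
\E|R_i|\le\frac{w_i}{1-\theta}\qquad\text{and}\qquad\E\big[(|R_i|-w_i)F(R_i)\big]\ge0
\end{equation}
for all $F\ge0$ of degree at most $D$. If $w_i=1$, a single point will do. So let $w_i<1$.

Suppose that $\deg P\le D$ and $|P(j)|\le1$ for $j=1,\dots,m_i$, and let $\|P\|$ be the maximum of $|P|$ on $[0,m_i]$. Markov's inequality gives $\|P\|\le1+2D^2\|P\|/m_i\le1+\theta\|P\|$. So Lemma~\ref{lem:dual} provides $c_1,\dots,c_{m_i}$ with $\sum c_j\le1/(1-\theta)$. Let $R_i$ be empty with probability $p$, and a uniformly random $j$-element set with probability $pw_ic_j/(j-w_i)$, where $p\le1$ is the normalizing constant. Then
\[
\E\big[(|R_i|-w_i)F(R_i)\big]=pw_i\Big(\sum_jc_j\bar F(j)-F(\emptyset)\Big)\ge0 .
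\]
The case $F=1$ of this equation gives the first part of \eqref{eq:cluster}.

Take the $R_i$ independent and let $R$ be their union. By \eqref{eq:fractional},
\[
\nu^z(R)-1\ge\sum_{i:\,V_i\subseteq\Bc(z,r)}(|R_i|-w_i).
\]
Multiply by $G(R)^2$. In the $i$-th term, condition on all sets other than $R_i$ and apply \eqref{eq:cluster}. This proves \eqref{eq:random}. Finally, $\sum_iw_i\le1/\omega_{r-5\eta}$.
\end{proof}

Together with Corollary~\ref{cor:manifold}, this determines the order of the first exact step on spheres.

\begin{corollary}
Let $X=S^n$ with $n\ge2$, and fix $0<r<\pi/2$. As $\varepsilon\to0$, the least $t$ with $\las^\gamma_t=\Ncal$ is $\Theta(\sqrt\alpha)=\Theta(\varepsilon^{-n/2})$. If $t=o(\sqrt\alpha)$, then $\las^\gamma_t\to1/\omega_r$.
\end{corollary}

\begin{proof}
We first show that $\Ncal>1/\omega_r$. Otherwise the caps of an optimal covering have disjoint interiors, so any two of them share at most one point. But each of the infinitely many boundary points of one cap must lie in another cap, which is impossible.

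Fix $0<\eta<r/5$ with $1/\omega_{r-5\eta}<\Ncal$. Both $\alpha$ and $1/\omega_{2\varepsilon}$ have order $\varepsilon^{-n}$. So Theorem~\ref{thm:volume} gives $c>0$ such that $\las^\gamma_t<\Ncal$ for $t\le c\sqrt\alpha$ and small $\varepsilon$. The upper bound is Corollary~\ref{cor:manifold}. For the last claim, let $\varepsilon\to0$ and then $\eta\to0$ in Theorem~\ref{thm:volume}.
\end{proof}

It remains to show that the factor $\sqrt\Ncal$ in Corollary~\ref{cor:general} is needed. For $k=2$ the following space encodes the set cover instance of Bienstock and Zuckerberg studied in \cite{Kur,KPW}.

\begin{theorem}
\label{thm:sharp}
For all integers $k\ge2$ and $N\ge5k$ there are a finite metric space, a radius $r$, and an admissible $\varepsilon$ such that $\Ncal=k$, $\alpha=\beta=N+1$, and $\las^\gamma_t<\Ncal$ for all $t\le\sqrt{kN}/40$.
\end{theorem}

\begin{proof}
Put $a=k-1$. Let $V$ be a set of $N$ points, let $Z$ be the set of $a$-element subsets of $V$, and let $W$ be the set of $2$-element subsets of $Z$. Let $X$ be the disjoint union of $V$, $Z$, and $W$. For distinct points define
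\begin{align*}
d(w,w')&=2, & d(w,z)&=2\quad\text{if }z\in w,\\
d(v,v')=d(v,w)&=3, & d(v,z)&=3\quad\text{if }v\notin z,
\end{align*}
where $v,v'\in V$, $z\in Z$, and $w,w'\in W$. Let all other distances be $4$. This is a metric, since all nonzero distances lie in $[2,4]$. Take $r=\varepsilon=3$.

The open balls around any two points of $Z\cup W$ meet, while $B(v,3)=\{v\}$ meets no other open ball. So $\alpha=\beta=N+1$. Any $k$ points of $V$ form both a covering and an $\varepsilon$-packing. Now consider $a$ centers, of which $i$ lie outside $V$. Those in $V$ leave $\binom{N-a+i}{i}\ge\binom{i+2}{2}>2i$ points of $Z$ uncovered, and every other center covers at most two points of $Z$. Hence $\Ncal=k$, and $\varepsilon$ is admissible.

Let $q=\lfloor(N-a)/2\rfloor$, so that $q\ge2N/5\ge2k$. Put $A=\{2,4,\dots,2q\}$ and $g_j=1/\binom{a+j}{a}\le2^{-\min\{a,j\}}$. We claim that $\Lambda<1$ in Lemma~\ref{lem:dual}. Otherwise there is a polynomial $P$ of degree at most $D$ with $P(0)=1$ and $|P(j)|\le g_j$ on $A$. Then
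\[
|P(2i)|\le\max\{2^{-a},4^{-i}\}\le2^{-a}+(1-2^{-a})4^{-i}\qquad(0\le i\le q).
\]
Consider the Bernstein polynomial
\[
H(y)=\sum_{i=0}^q\binom qi y^i(1-y)^{q-i}P(2i).
\]
It has degree at most $D$, because this averaging sends $\binom il$ to $\binom ql y^l$, and $H(0)=1$. Put $y_0=a/q\le1/2$. For $y\in[y_0,1]$ we have $(1-3y/4)^q\le e^{-3a/4}\le2^{-a}$, and therefore
\[
|H(y)|\le2^{-a}+(1-2^{-a})(1-3y/4)^q\le2^{-a}(2-2^{-a})\le(3/4)^a .
\]
Chebyshev's inequality for the interval $[y_0,1]$ yields
\[
(4/3)^a\le\Big(\frac{1+\sqrt{y_0}}{1-\sqrt{y_0}}\Big)^D\le\exp\Big(\frac52D\sqrt{y_0}\Big),
\]
where the last step uses $y_0\le1/2$. Since $aq\ge kN/5$, we get $D\ge\frac25\ln(4/3)\sqrt{aq}>\sqrt{kN}/20$. This contradicts $D<2t$ and proves the claim.

Let $c_j$ be the numbers given by Lemma~\ref{lem:dual} for a ground set of $N-a$ points. Choose $R\subseteq V$ of size $a$ with probability $p$, and of size $a+j$, $j\in A$, with probability $pc_jg_j/(j-1)$. Here $p>0$ is the normalizing constant, and $R$ is uniform given its size. Then
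\[
\E|R|-k=p\Big(\sum_{j\in A}c_jg_j-1\Big)<0 .
\]

Every closed ball of radius $3$ contains $V\setminus z$ for some $z\in Z$. So \eqref{eq:random} follows once we show that $\E[(|R\setminus z|-1)G(R)^2]\ge0$ for all $z\in Z$. The integrand can be negative only for $R=z$, which has probability $p/\binom Na$. The event that $R\supseteq z$ and $|R|=a+j$ has probability $pc_j/\big((j-1)\binom Na\big)$. With $F(S)=G(z\cup S)^2$ for $S\subseteq V\setminus z$, we conclude that
\[
\E\big[(|R\setminus z|-1)G(R)^2\big]\ge\frac p{\binom Na}\Big(\sum_{j\in A}c_j\bar F(j)-F(\emptyset)\Big)\ge0 .\qedhere
\]
\end{proof}

These results leave open whether the exponents of $\Ncal$ in Corollary~\ref{cor:manifold} are optimal.

\end{document}
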